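# A Simpler Proof for Testing of Horn Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn sampler is meant to draw the satisfying assignments of a Horn formula with probability proportional to given weights. Banerjee et al. (2023) proved that, for $\eta>9\varepsilon$, one can distinguish samplers that are $\varepsilon$-close to ideal from subquery consistent samplers that are $\eta$-far, using $\widetilde{\mathcal O}\big(\mathsf{tilt}^3/(\eta(\eta-9\varepsilon)(\eta-3\varepsilon)^2)\big)$ samples. Here $\mathsf{tilt}$ is the largest ratio between the weights of two witnesses. The main difficulty in their proof is that restricting a Horn formula to two witnesses generally lets in a third. We avoid this difficulty by always pairing a witness with the *least* witness of the formula. The resulting proof consists of two short lemmas and one application of Hoeffding's inequality. Under the same assumptions, it covers all $\eta>4\varepsilon$ and needs only $\widetilde{\mathcal O}(\mathsf{tilt}^2/(\eta-4\varepsilon)^3)$ samples.

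## 1 INTRODUCTION

Many programs that sample the solutions of a Boolean formula come with no proof that their output has the intended distribution. Checking this from their output on a single formula can take exponentially many samples. The testers Barbarik (Chakraborty and Meel, 2019) and Barbarik2 (Meel et al., 2020) therefore also run the sampler on modified formulas in which only two chosen witnesses survive.

A sampler for Horn formulas cannot be tested directly in this way. If two assignments satisfy a Horn formula, so does their coordinatewise AND, and hence a third witness usually survives. Banerjee et al. (2023) designed the tester Flash to cope with this third witness. Their main theorem (Theorem 3.2 there) gives a Horn-sampler-tester for $\varepsilon\in(0,1/3)$ and $9\varepsilon<\eta\le2$ with sample complexity

$$\widetilde{\mathcal O}\left(\frac{\mathsf{tilt}^3}{\eta(\eta-9\varepsilon)(\eta-3\varepsilon)^2}\right).\tag{1}$$

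Flash draws extra samples, filters out the third witness, and has a second rejection rule for the case that too few samples remain. This raises the question: *does a Horn-sampler-tester ever need to meet the third witness?*

We show that it does not. A satisfiable Horn formula has a least witness $\sigma_0$, and the AND of $\sigma_0$ with any witness $\sigma$ is $\sigma_0$ again. So Horn clauses can isolate the pair $\{\sigma,\sigma_0\}$ exactly. Our tester, Anchor, checks the definition of $\varepsilon$-closeness on a few such pairs. These pairs suffice even though we know nothing about the probability that the sampler gives to $\sigma_0$. If $\sigma_0$ is overrepresented, comparison with it exposes the underrepresented witnesses, and otherwise it exposes the overrepresented ones.

This removes the following parts of the proof of Banerjee et al.

- The filtering step, the second rejection rule and their tail bound (their Lemma E.3) disappear.
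- Their two threshold analyses (Lemmas E.4 and E.6) become a single estimate, after which completeness is the definition of closeness.
- Soundness needs one revealing sample. It no longer needs a three-way partition of the witnesses and a pair of samples that lands in two prescribed parts (Lemma E.7).
- The inductions for the encoding and for Horn-chain-formulas (Lemmas C.1 and A.6) are replaced by a direct inspection of the clauses.

We prove the theorem with a simpler tester in place of Flash. The access to the samplers, the assumptions and the guarantees are unchanged, while the parameter range is larger and the sample bound is smaller.

**Organization of the Paper:** Section 2 fixes the model and discusses earlier work. Section 3 describes Anchor and states its guarantees. Section 4 contains the whole proof.

## 2 PRELIMINARIES

We use the model of Banerjee et al. (2023). A *Horn formula* is a conjunction of clauses, each with at most one positive literal. Fix a satisfiable Horn formula $\varphi$, a set $S$ of its variables, and a weight function $wt:\{0,1\}^S\to(0,1)$. For a formula $\psi$ whose variables include $S$, let $R_{\psi\downarrow S}$ be the set of restrictions to $S$ of its satisfying assignments. We call its elements the *witnesses* of $\psi$, and abbreviate $R=R_{\varphi\downarrow S}$. Assignments are compared coordinatewise.

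**Definition 2.1 (Samplers).** Given a satisfiable Horn formula $\psi$, together with $S$ and $wt$, a *Weighted-Horn-sampler* $\mathcal G$ returns independent samples from some distribution on $R_{\psi\downarrow S}$. We write $\mathcal G(\psi)$ for one such sample. The *ideal* sampler $\mathcal I_{\mathcal W}$ returns each witness with probability proportional to its weight.

Throughout, $P$ denotes the distribution of $\mathcal I_{\mathcal W}(\varphi)$ and $Q$ that of $\mathcal G(\varphi)$. Note that $P$ is positive on $R$.

**Definition 2.2 (Closeness and farness).** $\mathcal G$ is *$\varepsilon$-close* to $\mathcal I_{\mathcal W}$ if, for every such $\psi$ and every $\sigma\in R_{\psi\downarrow S}$,

$$\left|\frac{\mathbb P[\mathcal G(\psi)=\sigma]}{\mathbb P[\mathcal I_{\mathcal W}(\psi)=\sigma]}-1\right|\le\varepsilon .$$

It is *$\eta$-far* from $\mathcal I_{\mathcal W}$ with respect to $\varphi$ if $\|P-Q\|_1=\sum_{\sigma\in R}|P(\sigma)-Q(\sigma)|\ge\eta$.

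**Definition 2.3 (tilt).** $\mathsf{tilt}=\max_{\sigma,\sigma'\in R}wt(\sigma)/wt(\sigma')$.

A tester may evaluate $wt$ and run the two samplers on Horn formulas. The only external result we use is the following.

**Fact 2.4 (Hoeffding, 1963).** *If $\hat q$ is the fraction of successes in $N$ independent trials with success probability $q$, then $\mathbb P[|\hat q-q|>s]\le2e^{-2Ns^2}$ for all $s>0$.*

**Related works:** Testing with conditional samples is due to Chakraborty et al. (2016) and Canonne et al. (2015). The plan of drawing points from both the tested and the target distribution, and then examining them with conditional samples, comes from these papers. Barbarik, Barbarik2 and Flash follow it, and so do we. Comparing many points with one reference point also appears in Canonne et al. (2015, Section 7), who search for a point of nearly uniform mass and estimate that mass. Our reference point is dictated by the formula, and its mass is arbitrary and never estimated.

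Narayanan (2020) and Pote and Meel (2022) give testers whose cost depends on the domain size instead of the tilt. They condition on arbitrary pairs, which Horn formulas do not allow. Bhattacharyya et al. (2024, 2025) test samplers under different forms of access, namely subcube and interval conditioning. We know of no proof of the bound (1) for Horn samplers other than the original one.

The least model of a Horn formula is classical (van Emden and Kowalski, 1976) and can be found in linear time (Dowling and Gallier, 1984). The formulas that we give to the sampler are those of Banerjee et al. Our contribution is to use the least model as the reference point, and to show in Lemma 4.1 that this suffices.

## 3 TESTER FOR HORN SAMPLERS

### 3.1 Description of the Subroutines

**Least witness:** Start with all variables of $\varphi$ set to $0$. While some clause is violated, set the variable of its positive literal to $1$. Let $\sigma_0$ be the restriction of the final assignment to $S$. Lemma 3.1 below shows that $\sigma_0\le\sigma$ for every $\sigma\in R$.

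**Kernel:** Let $\sigma\in R\setminus\{\sigma_0\}$. Split $S$ into three classes: the variables that are $1$ in both $\sigma$ and $\sigma_0$, those that are $0$ in both, and those that are $1$ in $\sigma$ only. In each nonempty class, choose a representative $y$ and tie every member $x$ to it by the clauses $(\neg x\vee y)$ and $(x\vee\neg y)$. Add the unit clause $y$ for the first class and $\neg y$ for the second. Call the resulting formula $\mathcal L_\sigma$, and define the *kernel*

$$\varphi_\sigma=\varphi\wedge\mathcal L_\sigma\wedge\Pi_\sigma .$$

The *padding* $\Pi_\sigma$ is any set of clauses, possibly empty, each consisting of one literal over $S$ and one or more negated fresh variables.

On the pair $(\sigma,\sigma_0)$, the subroutine Encode of Banerjee et al. outputs $\mathcal L_\sigma$, and the chain formulas added by their HornKernel are padding of this form. Our proof holds for every choice of representatives and padding. We therefore regard these choices as fixed, and they may be made exactly as in Flash.

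**Anchor:** For $\sigma\in R\setminus\{\sigma_0\}$, put

$$p_\sigma=\frac{wt(\sigma)}{wt(\sigma)+wt(\sigma_0)},\qquad m_\sigma=\min\{p_\sigma,1-p_\sigma\}.$$

The tester checks that the frequency of $\sigma$ among samples of $\mathcal G(\varphi_\sigma)$ is near its ideal value $p_\sigma$.

> **Algorithm 1:** Anchor$(\mathcal G,\mathcal I_{\mathcal W},\varphi,S,wt,\varepsilon,\eta,\delta)$
>
> 1. Set $\gamma=(\eta-4\varepsilon)/10$ and $t=\lceil\gamma^{-1}\ln(2/\delta)\rceil$, and compute $\sigma_0$.
> 2. Form a list $\Gamma$ of $t$ samples of $\mathcal I_{\mathcal W}(\varphi)$ and $t$ samples of $\mathcal G(\varphi)$.
> 3. For each entry $\sigma\ne\sigma_0$ of $\Gamma$, draw $N_\sigma=\left\lceil\frac{\ln(8t/\delta)}{2\gamma^2m_\sigma^2}\right\rceil$ samples of $\mathcal G(\varphi_\sigma)$. Let $\hat q$ be the fraction equal to $\sigma$, and give the entry the *score* $|\hat q-p_\sigma|/m_\sigma$. Entries equal to $\sigma_0$ get score $0$.
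> 4. Output REJECT if some score exceeds $\varepsilon+\gamma$, and ACCEPT otherwise.

### 3.2 Correctness of Anchor

**Lemma 3.1.**

*(i) The least witness procedure terminates, $\sigma_0\in R$, and $\sigma_0\le\sigma$ for all $\sigma\in R$.*

*(ii) For $\sigma\in R\setminus\{\sigma_0\}$, the kernel $\varphi_\sigma$ is a Horn formula whose witnesses are exactly $\sigma$ and $\sigma_0$.*

**Subquery consistency:** For soundness, Banerjee et al. assume that $\mathcal G$ is *subquery consistent*. This means that, on the kernel built from any pair of witnesses, $\mathcal G$ samples from $Q$ conditioned on the witnesses of that kernel. We use this only for the pairs $(\sigma,\sigma_0)$. Writing $q_\sigma=\mathbb P[\mathcal G(\varphi_\sigma)=\sigma]$, all we need is

$$q_\sigma=\frac{Q(\sigma)}{Q(\sigma)+Q(\sigma_0)}\qquad\text{whenever }\sigma\ne\sigma_0\text{ and }Q(\sigma)+Q(\sigma_0)>0.\tag{2}$$

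**Theorem 3.2.** *Let $0\le4\varepsilon<\eta\le2$ and $\delta\in(0,1)$. Anchor runs the samplers only on Horn formulas and always takes $\widetilde{\mathcal O}(\mathsf{tilt}^2/(\eta-4\varepsilon)^3)$ samples, where $\widetilde{\mathcal O}$ hides factors polylogarithmic in $1/(\eta-4\varepsilon)$ and $1/\delta$. Moreover:*

*(i) If $\mathcal G$ is $\varepsilon$-close to $\mathcal I_{\mathcal W}$, then Anchor accepts with probability at least $1-\delta$.*

*(ii) If $\mathcal G$ is subquery consistent and $\eta$-far from $\mathcal I_{\mathcal W}$ with respect to $\varphi$, then Anchor rejects with probability at least $1-\delta$.*

This gives the bound (1) throughout the range of Banerjee et al. Indeed, $9\varepsilon<\eta\le2$ implies $\eta-4\varepsilon>\eta/2$, and hence

$$\eta(\eta-9\varepsilon)(\eta-3\varepsilon)^2\le2\eta^3\le16(\eta-4\varepsilon)^3 .$$

Since $\mathsf{tilt}\ge1$, our bound is within (1). Constant weights give their bound for uniform samplers (their Theorem D.1) as well.

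## 4 PROOF OF CORRECTNESS

### 4.1 Correctness of the Subroutines

*Proof of Lemma 3.1.* (i) The current assignment always lies below every satisfying assignment of $\varphi$. This is clear at the start. If a clause is violated, all its negated variables are currently $1$, so they are $1$ in every satisfying assignment. As $\varphi$ is satisfiable, the clause has a positive literal, whose variable is currently $0$ and is $1$ in every satisfying assignment. Setting it to $1$ preserves the invariant. Each variable changes at most once, so the procedure ends at a satisfying assignment below all the others. Restricting to $S$ gives the claim.

(ii) Every added clause has at most one positive literal. The formula $\mathcal L_\sigma$ fixes the first two classes and requires a common value on the third. The value $1$ gives $\sigma$, and the value $0$ gives $\sigma_0$. Both extend to satisfying assignments of $\varphi$, and setting the fresh variables to $0$ satisfies $\Pi_\sigma$. $\square$

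By Lemma 3.1, the ideal sampler on $\varphi_\sigma$ returns $\sigma$ and $\sigma_0$ with probabilities $p_\sigma$ and $1-p_\sigma$, while $\mathcal G$ returns them with probabilities $q_\sigma$ and $1-q_\sigma$. The relative error of $\mathcal G$ on $\varphi_\sigma$ is therefore

$$\mathrm{err}(\sigma):=\max\left\{\left|\frac{q_\sigma}{p_\sigma}-1\right|,\ \left|\frac{1-q_\sigma}{1-p_\sigma}-1\right|\right\}=\frac{|q_\sigma-p_\sigma|}{m_\sigma}.$$

Set $\mathrm{err}(\sigma_0)=0$. Call a run *accurate* if the score of every entry $\sigma$ of $\Gamma$ is within $\gamma$ of $\mathrm{err}(\sigma)$.

Condition on $\Gamma$. By Fact 2.4, each estimate in Step 3 has $|\hat q-q_\sigma|>\gamma m_\sigma$ with probability at most $2e^{-2N_\sigma\gamma^2m_\sigma^2}\le\delta/(4t)$. There are at most $2t$ estimates, so for every sampler $\mathcal G$,

$$\mathbb P[\text{the run is accurate}]\ge1-\delta/2.\tag{3}$$

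### 4.2 Completeness Property of Anchor

*Proof of Theorem 3.2(i).* Each $\varphi_\sigma$ is a Horn formula, so $\varepsilon$-closeness gives $\mathrm{err}(\sigma)\le\varepsilon$ for all $\sigma\in R$. In an accurate run no score exceeds $\varepsilon+\gamma$, and Anchor accepts. Now apply (3). $\square$

### 4.3 Soundness Property of Anchor

**Lemma 4.1.** *Assume (2). Let $0\le\theta\le1/2$ and $B=\{\sigma\in R:\mathrm{err}(\sigma)>\theta\}$. Then*

$$\tfrac12\|P-Q\|_1\le2\theta+\max\{P(B),Q(B)\}.$$

We first deduce soundness and then prove the lemma.

*Proof of Theorem 3.2(ii).* Take $\theta=\varepsilon+2\gamma=(\eta+\varepsilon)/5\le1/2$. Lemma 4.1 gives

$$\max\{P(B),Q(B)\}\ge\eta/2-2\varepsilon-4\gamma=\gamma .$$

The list $\Gamma$ contains $t$ independent samples from each of $P$ and $Q$, so it misses $B$ with probability at most $(1-\gamma)^t\le\delta/2$. By (3), with probability at least $1-\delta$ the run is accurate and some entry lies in $B$. That entry has score greater than $\theta-\gamma=\varepsilon+\gamma$, so Anchor rejects. $\square$

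*Proof of Lemma 4.1.* Let $r(\sigma)=Q(\sigma)/P(\sigma)$. We claim that every $\sigma\in R\setminus B$ satisfies

$$r(\sigma)\ge(1-2\theta)\,r(\sigma_0)\qquad\text{and}\qquad r(\sigma_0)\ge(1-2\theta)\,r(\sigma).\tag{4}$$

This is trivial if $\sigma=\sigma_0$ or $Q(\sigma)=Q(\sigma_0)=0$. Otherwise (2) gives

$$\frac{q_\sigma}{p_\sigma}=c\,r(\sigma),\qquad\frac{1-q_\sigma}{1-p_\sigma}=c\,r(\sigma_0),\qquad\text{where } c=\frac{P(\sigma)+P(\sigma_0)}{Q(\sigma)+Q(\sigma_0)}>0 .$$

Since $\sigma\notin B$, both $c\,r(\sigma)$ and $c\,r(\sigma_0)$ lie in $[1-\theta,1+\theta]$. As $1-\theta\ge(1-2\theta)(1+\theta)$, this proves (4).

If $r(\sigma_0)\ge1$, the first inequality in (4) gives $Q\ge(1-2\theta)P$ outside $B$. Thus $P-Q\le2\theta P$ outside $B$, and trivially $P-Q\le P$ on $B$. Since $P$ and $Q$ both have total mass $1$,

$$\tfrac12\|P-Q\|_1=\sum_{\sigma\in R}\max\{P(\sigma)-Q(\sigma),0\}\le2\theta+P(B).$$

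If $r(\sigma_0)<1$, the second inequality in (4) gives $P\ge(1-2\theta)Q$ outside $B$. The same computation with $P$ and $Q$ exchanged gives the bound $2\theta+Q(B)$. $\square$

### 4.4 Sample Complexity of Anchor

We have $1/m_\sigma\le1+\mathsf{tilt}\le2\,\mathsf{tilt}$. The total number of samples is therefore at most

$$2t\left(1+\left\lceil\frac{2\,\mathsf{tilt}^2\ln(8t/\delta)}{\gamma^2}\right\rceil\right)=\mathcal O\left(\frac{\mathsf{tilt}^2}{\gamma^3}\,\ln\frac2\delta\,\ln\frac{2}{\gamma\delta}\right).$$

Since $\gamma=(\eta-4\varepsilon)/10$, this completes the proof of Theorem 3.2. $\square$

**Conclusion:** Pairing every witness with the least witness reduces Horn-sampler testing to estimating the biases of a few coins. Like Flash, Anchor also supplies evidence when it rejects. In an accurate run, an entry $\sigma$ that causes rejection has $\mathrm{err}(\sigma)>\varepsilon$. Then $\varphi_\sigma$ is an explicit Horn formula on which $\mathcal G$ violates $\varepsilon$-closeness, whether or not $\mathcal G$ is subquery consistent.

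**Limitations of our work:** As in the original theorem, soundness relies on subquery consistency, and the sample bound is polynomial in the tilt. We have not tried to optimize the exponents, and we have not evaluated Anchor experimentally.
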